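\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}

\title{Envelopes for Tukey Lambda confidence intervals via\\
an integral form of the quantile function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting a confidence band for the CDF gives a finite-sample confidence
interval for the parameter of the Tukey Lambda distribution. The main theorem
of Chattopadhyay, Sarkar and Kuchibhotla encloses the contribution of each
order statistic in an explicit envelope. We give a short proof: once the
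quantile function is written as an integral, each endpoint of the envelope
follows in one line from $e^z\ge 1+z$. The original argument implicitly assumes
that the order statistic lies inside the band, and we show that the statement
is false if no condition is imposed. Our proof covers every sample. It gives
exactly the original envelope unless the order statistic lies above the band,
and in that case it gives the same formula with one constant changed.
\end{abstract}

\section{Introduction}

Many flexible parametric models are specified by a quantile function and have
no explicit density. A standard example is the Tukey Lambda family
\citep{tukey1962}, in which one parameter moves the distribution from heavy
tails to bounded support. For such models, \citet{csk2025} proposed keeping the
parameter values that are compatible with a distribution-free confidence band
for the CDF. Coverage is inherited from the band, so the theoretical question
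is how large the resulting set can be. Their Theorem~3.1 addresses this for the
Tukey Lambda family by giving an envelope, that is, an explicit interval
containing all the parameter values allowed by a given order statistic. (Their
paper has since appeared as \citet{csk2026}. Our numbering and comments refer
to the arXiv text; we have not examined the proceedings text.)

Although the envelope is easy to state, its proof takes several pages. It first
shows that the quantile function is decreasing and convex in the parameter.
This step differentiates a quotient twice, studies two auxiliary functions,
splits on the sign of the parameter, and applies L'H\^opital's rule at zero. A
third auxiliary function is then used to bound a logarithmic derivative at an
implicitly defined root. The quotient in question, $(y^\lambda-x^\lambda)/\lambda$,
is well known in the literature on inequalities. \citet{qixu1998} studied it in
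the form $\int_x^y t^{\lambda-1}\,dt$, and \citet{cheungqi2007} record the
corresponding integrals for its derivatives. \citet[Theorem~1]{qiguo2009} show
that its logarithmic derivative increases from $\ln x$ to $\ln y$ when $0<x<y$.
Citing that result would replace the calculus above, but would only move the
work elsewhere.

We borrow the integral form from this literature and the formula for the
envelope from \citet{csk2025}, and prove the inclusion from scratch. The idea
is to substitute the two proposed endpoints into the integral and compare
integrands. No second derivative, auxiliary function, implicit root or special
treatment of $\lambda=0$ is needed. The argument also repairs the statement.
As printed, the theorem has no hypothesis on the sample, and in that form it
fails with positive probability. We prove it under a weaker hypothesis than the
one its original proof uses, and we give the correct envelope for all remaining
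samples.

\paragraph{Organization.}
Section~\ref{sec:framework} recalls the construction of the confidence set.
Section~\ref{sec:tukey} states the theorem, compares it with the original, and
gives the counterexample. Section~\ref{sec:conclusion} concludes, and
Appendix~\ref{sec:appendix} contains the proofs.

\section{Inference framework}\label{sec:framework}

This section fixes notation for the procedure of \citet{csk2025}. Let
$U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n$ independent
uniform variables. We discard a null event and take them all to lie in $(0,1)$.

\paragraph{CDF confidence bands.}
For $\alpha\in(0,1)$, a band consists of deterministic numbers
$0\le\ell_i<u_i\le1$, depending on $n$ and $\alpha$, such that
\[
\mathbb{P}\big(\ell_i\le U_{(i)}\le u_i\ \text{ for all } 1\le i\le n\big)
\ge 1-\alpha .
\]
One example is the DKW band, with limits $i/n\pm\sqrt{\ln(2/\alpha)/(2n)}$
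truncated to $[0,1]$ \citep{dkw1956,massart1990}. Another is the band of
\citet{dw2023}. The theorem below does not depend on the choice.

\paragraph{Inverting the band.}
Suppose the ordered observations are $Y_{(i)}=G(U_{(i)},\lambda_0)$, where
$G(\cdot,\lambda)$ is a known family of quantile functions. The $i$th
observation allows those $\lambda$ for which
$G(\ell_i,\lambda)\le Y_{(i)}\le G(u_i,\lambda)$, and the confidence set
consists of the values allowed by every $i$. Since quantile functions are
nondecreasing, it contains $\lambda_0$ with probability at least $1-\alpha$.

\section{Application to the Tukey Lambda Distribution}\label{sec:tukey}

The Tukey Lambda distribution with parameter $\lambda\in\mathbb{R}$ has quantile
function $Q(v,\lambda)=(v^\lambda-(1-v)^\lambda)/\lambda$, with
$Q(v,0)=\ln(v/(1-v))$. By symmetry, the absolute value of such a variable has
quantile function
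\begin{equation}\label{eq:Qt}
\Qt(v,\lambda)=Q\Big(\frac{1+v}{2},\lambda\Big)=
\begin{cases}
\dfrac1\lambda\Big[\Big(\dfrac{1+v}{2}\Big)^{\lambda}
 -\Big(\dfrac{1-v}{2}\Big)^{\lambda}\Big], & \lambda\ne0,\\[3mm]
\ln\dfrac{1+v}{1-v}, & \lambda=0,
\end{cases}
\end{equation}
where the value at $v=1$ is a limit and may be infinite. We write $\Qt'$ for the
partial derivative in $\lambda$. Applying Section~\ref{sec:framework} to the
ordered absolute values $|X|_{(1)}\le\dots\le|X|_{(n)}$ of a sample gives
\[
\CI_{n,\alpha}=\bigcap_{i=1}^n\CI_{n,\alpha,i},\qquad
\CI_{n,\alpha,i}=\big\{\lambda\in\mathbb{R}:\
\Qt(\ell_i,\lambda)\le |X|_{(i)}\le\Qt(u_i,\lambda)\big\}.
\]
The following theorem locates each of these sets relative to the true parameter.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be i.i.d.\ Tukey Lambda with parameter
$\lambda_0\in\mathbb{R}$, and write $|X|_{(i)}=\Qt(U_{(i)},\lambda_0)$. For
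$1\le i\le n$, set
\[
r_i=\begin{cases}
(1+u_i)/2, & U_{(i)}\le u_i,\\
(1-u_i)/2, & U_{(i)}>u_i.
\end{cases}
\]
Then
\begin{equation}\label{eq:envelope}
\CI_{n,\alpha,i}\subseteq\left[
\lambda_0+\frac{\Qt(U_{(i)},\lambda_0)-\Qt(\ell_i,\lambda_0)}
               {\Qt'(\ell_i,\lambda_0)},\ \
\lambda_0-\frac{\Qt(u_i,\lambda_0)-\Qt(U_{(i)},\lambda_0)}
               {\ln(r_i)\,\Qt(U_{(i)},\lambda_0)}\right].
\end{equation}
A denominator vanishes only if $\ell_i=0$ or $u_i=1$. The corresponding endpoint
is then read as $-\infty$ or $+\infty$, respectively.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{remark}
Theorem~3.1 of \citet{csk2025} is \eqref{eq:envelope} with $p_i=(1+u_i)/2$ in
place of $r_i$. Its proof uses the inequalities
$\Qt(\ell_i,\lambda)\le\Qt(U_{(i)},\lambda)\le\Qt(u_i,\lambda)$, and so applies
on the event $\ell_i\le U_{(i)}\le u_i$. Theorem~\ref{thm:main} gives the
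identical interval whenever $U_{(i)}\le u_i$, and the identical left endpoint
for every sample. In particular, the original envelopes hold simultaneously for
all $i$ with probability at least $1-\alpha$.
\end{remark}

It is natural to ask whether $p_i$ could be kept when $U_{(i)}>u_i$, as the
printed statement asserts. A small example shows that it cannot. From
\eqref{eq:Qt}, $\Qt(v,1)=v$ and $\Qt(v,2)=v/2$. Take $\lambda_0=2$,
$0<\ell_i<u_i=1/3$ and $U_{(i)}=2/3$. Then $|X|_{(i)}=1/3=\Qt(u_i,1)$, so
$1\in\CI_{n,\alpha,i}$. However, the right endpoint computed with $p_i=2/3$ is
\[
2-\frac{1}{2\ln(3/2)}\approx0.77<1 .
\]
With $r_i=1/3$ it is $2-1/(2\ln3)\approx1.54$. The next result shows that this
failure occurs for every $\lambda_0$, and that it begins as soon as $U_{(i)}$
passes $u_i$.

\begin{proposition}\label{prop:failure}
Fix $\lambda_0\in\mathbb{R}$, a band, and an index $i$ with $u_i<1$. There is
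$\varepsilon\in(0,1-u_i)$ such that \eqref{eq:envelope}, with $p_i$ in place of
$r_i$, is false whenever $u_i<U_{(i)}<u_i+\varepsilon$. This event has positive
probability.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The envelope of \citet{csk2025} reduces to two comparisons of integrands. For
the left endpoint, an exponential is bounded below by its tangent line. For the
right endpoint, a power of $t$ is bounded by its maximum on
$[(1-u_i)/2,(1+u_i)/2]$. This also explains the constant in the formula: it is
the point where that maximum is attained, and it moves from one end of the
interval to the other when $U_{(i)}$ crosses $u_i$.

Like the original result, ours treats one order statistic at a time. It does
not determine the exact asymptotic width of the intersection $\CI_{n,\alpha}$,
a question raised by those authors.

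\appendix
\section{Appendix}\label{sec:appendix}

We begin by recording the integral form of $\Qt$ \citep[cf.][]{qixu1998}, and
then deduce the theorem. For $0<v<1$, let
$J_v=[(1-v)/2,\,(1+v)/2]\subset(0,1)$.

\begin{lemma}\label{lem:integral}
For $0<v<1$ and $\lambda\in\mathbb{R}$,
\[
\Qt(v,\lambda)=\int_{J_v}t^{\lambda-1}\,dt>0,\qquad
\Qt'(v,\lambda)=\int_{J_v}t^{\lambda-1}\ln t\,dt<0 .
\]
In particular, $\Qt$ is strictly increasing in $v$ and strictly decreasing in
$\lambda$.
\end{lemma}

\begin{proof}
Evaluating the first integral gives \eqref{eq:Qt}, including at $\lambda=0$. The
integrand is smooth in $(t,\lambda)$ and $J_v$ is compact, so we may
differentiate under the integral sign. Finally, $\ln t<0$ on $J_v$, and $J_v$
grows strictly with $v$.
\end{proof}

From now on we drop the index $i$, and write $U=U_{(i)}$ and
$Y=|X|_{(i)}=\Qt(U,\lambda_0)>0$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
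The two endpoints are handled independently, and an infinite one needs no
proof. Call them $\lambda_0+a$ and $\lambda_0+b$, so that by definition
\[
\Qt(\ell,\lambda_0)+a\,\Qt'(\ell,\lambda_0)=Y,\qquad
\Qt(u,\lambda_0)=(1-b\ln r)\,Y .
\]
Since $\ln r<0$, we have $b\ge0$ exactly when $U\le u$. Thus $r$ is the right
end of $J_u$ if $b\ge0$ and the left end if $b<0$. In both cases $t^b\le r^b$ on
$J_u$. The inequality $e^z\ge1+z$ gives $t^a\ge1+a\ln t$ and
$r^{-b}\ge1-b\ln r$. Therefore
\begin{align*}
\Qt(\ell,\lambda_0+a)&=\int_{J_\ell}t^{a}\,t^{\lambda_0-1}\,dt
 \ \ge\ \int_{J_\ell}(1+a\ln t)\,t^{\lambda_0-1}\,dt\ =\ Y,\\
\Qt(u,\lambda_0+b)&=\int_{J_u}t^{b}\,t^{\lambda_0-1}\,dt
 \ \le\ r^b\,\Qt(u,\lambda_0)\ =\ r^b(1-b\ln r)\,Y\ \le\ Y .
\end{align*}
As $\Qt$ is strictly decreasing in $\lambda$, every $\lambda<\lambda_0+a$ has
$\Qt(\ell,\lambda)>Y$, and every $\lambda>\lambda_0+b$ has $\Qt(u,\lambda)<Y$.
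No such $\lambda$ belongs to $\CI_{n,\alpha,i}$.
\end{proof}

It remains to show that the printed statement needs the repair. This plays no
part in the proof above.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:failure}}]
Let $p=(1+u)/2$. The printed right endpoint is $R(Y)$, where
\[
R(y)=\lambda_0-\frac{\Qt(u,\lambda_0)-y}{y\ln p}.
\]
For $\lambda<\lambda_0$, put $y_\lambda=\Qt(u,\lambda)$. As
$\lambda\uparrow\lambda_0$,
\[
\frac{\lambda_0-R(y_\lambda)}{\lambda_0-\lambda}
=\frac{\Qt(u,\lambda_0)-\Qt(u,\lambda)}
      {(\lambda_0-\lambda)\,\Qt(u,\lambda)\ln p}
\ \longrightarrow\
\frac{\int_{J_u}t^{\lambda_0-1}\ln t\,dt}{\int_{J_u}t^{\lambda_0-1}\ln p\,dt}
\ >\ 1,
\]
because $\ln t<\ln p<0$ in the interior of $J_u$. Hence there is $\eta>0$ such
that $R(y_\lambda)<\lambda$ for all $\lambda\in(\lambda_0-\eta,\lambda_0)$.

By continuity and strict monotonicity, the corresponding values $y_\lambda$ fill
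an open interval with left end $\Qt(u,\lambda_0)$. For small enough
$\varepsilon\in(0,1-u)$, this interval contains $Y=\Qt(U,\lambda_0)$ whenever
$u<U<u+\varepsilon$. On that event, $Y=y_\lambda$ for some $\lambda>R(Y)$. This
$\lambda$ belongs to $\CI_{n,\alpha,i}$, since
$\Qt(\ell,\lambda)\le\Qt(u,\lambda)=Y$. The event has positive probability
because $U$ has the $\mathrm{Beta}(i,n+1-i)$ density, which is positive on
$(0,1)$.
\end{proof}

\end{document}
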